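# From Cages of Higher Degree to Non-Elementary Codewords: Asymptotically Tight Bounds for LDPC Codes of Girth 2 mod 4 and Almost All Variable Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among low-density parity-check (LDPC) codes with variable degree $d$ and girth $g=2h$, the lightest elementary codeword has weight $n(d;h)$, the order of a cage. Dehghan and Banihashemi showed that the lightest non-elementary codeword has weight at most $2n(d;h)$. We prove that for odd $h\ge5$ and $d\ge Ch^2\ln d$, with $C$ an absolute constant, this weight lies between $n(d;h)$ and $n(d+2;h)$. For each fixed such girth and each $\gamma>0$, the factor $2$ can therefore be replaced by $1+\gamma$ for all but $O(\ln N)$ degrees $d\le N$. It can never be replaced by less than $1$. We also obtain upper bounds for non-elementary trapping sets with at most $d$ unsatisfied checks, again for large $d$. For fixed even $h$, we show that a constant-factor gap between the two kinds of codewords, on a set of degrees of positive upper logarithmic density, requires infinitely many cages within a constant factor of the Moore bound. Finally, we find the exact non-elementary weights, $36$ and $49$, for $g=10$ and $d=5,6$.

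## I. Introduction

The error floor of an LDPC code is governed by small subgraphs of its Tanner graph called trapping sets. A trapping set is *elementary* if its check nodes all have degree at most two, and is a *non-elementary trapping set* (NETS) otherwise. Codewords are the trapping sets without odd-degree check nodes, and are divided in the same way.

Elementary structures receive most of the attention, partly because non-elementary ones are expected to be larger. Hashemi and Banihashemi supported this expectation with tree-counting lower bounds [2], [3]. Such bounds also determine the range in which their searches are exhaustive [3], [4]. The further bounds in [5]–[7] concern elementary sets.

Dehghan and Banihashemi [1] obtained upper bounds from cages. For variable degree $d$ and girth $2h$, they showed that the least weight of an elementary codeword is the cage order $n(d;h)$. Their non-elementary codewords use either two copies of this cage or a cage of larger girth. To our knowledge, these remain the best published general constructions. They leave open whether a single check node of degree four really costs a constant factor in weight.

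We show that for fixed odd $h$ and almost all $d$ it does not. Our constructions start from a cage of the *same girth and slightly larger degree*. For odd $h\ge5$ and large $d$, increasing the degree by two suffices (Theorem 1). Cage orders grow only polynomially in the degree, so this increase is almost always negligible (Corollary 1). The argument requires no knowledge of the true order of the cages. For even $h$, we prove a weaker inequality (Theorem 2), which ties any persistent gap to the girth conjecture of Erdős (Corollary 2). These theorems require degrees far above those used in practice, so we treat several small cases separately.

The graph problem behind these results is to find a small regular graph of given girth with two distant edges. The closest work on it concerns girth-diameter cages [8], [9], where the general construction of [9] chains whole copies of a cage. We separate two edges inside one cage by deleting a sparse edge set, and then extend that set to a regular factor. Factors containing prescribed paths were studied in [10] under assumptions on cyclic connectivity. Our extension lemma needs only ordinary edge-connectivity. Its proof adapts two known ideas: approximating cuts in a small eigenspace [11], and controlling an $\ell_1$ subspace by a well-conditioned basis [12]. The final steps, merging two check nodes or replacing a variable node by check nodes, are adapted from [1].

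Section II collects notation and known results. Section III describes the technique and derives the bounds. Section IV concludes, and the appendix contains the deferred proofs.

## II. Preliminaries

### A. Definitions and notations

Graphs are finite and simple. The distance from an edge is measured from its nearer end. An *$f$-factor* is a spanning subgraph in which each node $x$ has degree $f(x)$. We identify a factor with its edge set.

An $(a,b)$ *trapping set* is a set of $a$ variable nodes of a Tanner graph such that exactly $b$ check nodes have an odd number of neighbors in it. It is a NETS if some check node has at least three neighbors in it. As in [1], $\mathcal T^b_{NETS}(d;g)$ is the least $a$ for which an $(a,b)$ NETS occurs in a Tanner graph of girth $g$ whose variable nodes all have degree $d$. Odd $b$ is possible only for odd $d$. For upper bounds, it suffices to construct graphs of girth at least $g$, since a separate component can supply a $g$-cycle.

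Throughout, $d\ge3$, $g=2h\ge6$, and
$$k=\lfloor h/2\rfloor,\qquad \ell=\lfloor (h-1)/2\rfloor,\qquad C=10^7 .$$
Constants have not been optimized.

### B. Best known bounds on the size of NETSs

The tree bound of [2], [3] gives
$$
\mathcal T^0_{NETS}(d;g)\ \ge\ 4\sum_{i=0}^{k-1}(d-1)^i+\begin{cases}0,&h\text{ even},\\ (d-1)^k,&h\text{ odd}.\end{cases}\tag{1}
$$
The upper bounds of [1, Theorem 4] for $b=0$ are $2n(d;h)$, $n(d;h+2)-2$ and, for even $d$, $n(d;h+1)-1$. The last expression is also their bound for odd $d$ and odd $b\le d-2$.

### C. Background on cages and factors

A *$(D;h)$-cage* is a $D$-regular graph of girth $h$ with the least possible number $n(D;h)$ of nodes. We use the following results for $D,h\ge3$.

- **(C1)** $(D-1)^\ell\le n(D;h)\le D^h$. These are weak forms of the Moore and Erdős–Sachs bounds [13].
- **(C2)** Every $D$-regular graph of girth at least $h$ has at least $n(D;h)$ nodes [13].
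- **(C3)** Every $(D;h)$-cage is $D$-edge-connected ([14] for odd $h$, [15] for even $h$).

**Tutte's factor theorem [16].** Let $f$ assign non-negative integers to the nodes of a graph $H$, and write $f(X)=\sum_{x\in X}f(x)$. For disjoint node sets $S,T$, call a component $K$ of $H-S-T$ *odd* if $f(K)$ plus the number of edges from $K$ to $S$ is odd. Let $q(S,T)$ count the odd components, and put
$$\delta(S,T)=f(T)-f(S)+\sum_{x\in S}\deg_{H-T}(x)-q(S,T).$$
Then $\delta(S,T)\equiv f(V(H))\pmod 2$. Moreover, $H$ has an $f$-factor if and only if $\delta(S,T)\ge0$ for all $S,T$.

**Auerbach's lemma [17].** Every finite-dimensional normed space has a basis of unit vectors $y_i$ such that $|a_j|\le\|\sum_i a_iy_i\|$ for all scalars $a_i$ and all $j$.

## III. From Cages of Higher Degree to NETSs: Derivation of Upper Bounds

We first translate the problem to ordinary graphs.

**Lemma 1.**
(i) $\mathcal T^0_{NETS}(d;g)\ge n(d;h)$.
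(ii) If a $d$-regular graph $H$ of girth at least $h$ has two edges at distance at least $h-1$, then $\mathcal T^b_{NETS}(d;g)\le|V(H)|$ for every even $b$ with $0\le b\le d$.

*Proof.* (i) Split every check node of a codeword into check nodes of degree two. This does not decrease the girth. Regarding the new check nodes as edges gives a $d$-regular graph of girth at least $h$, and (C2) applies.

(ii) Subdivide every edge of $H$ by a check node, and identify the check nodes of the two given edges. A cycle of the result is either a subdivided cycle of $H$, or passes through the merged node and contains a subdivided path between the two edges. In both cases its length is at least $2h$. This settles $b=0$. Splitting a check node of degree two into two check nodes of degree one increases $b$ by two. ∎

We obtain $H$ by removing an $s$-factor from a cage of degree $D=d+s$. The next lemma, proved in the appendix, allows part of the factor to be prescribed. Put
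$$L=h^2\ln D,\qquad \varepsilon=10^{-5},\qquad \kappa=\varepsilon D/L .$$

**Lemma 2.** Let $G$ be a $D$-regular, $D$-edge-connected graph of girth at least $h$ on $n\le D^h$ nodes. Suppose that $\kappa\ge2$, and let $s$ be even with $2\le s\le D/2$. Let $F$ be a random edge set, put $u(x)=\deg_F(x)/s$, and call $x$ *full* if $u(x)=1$. Assume that

- (a) in every outcome, each node $x$ that is not full satisfies $\deg_F(x)\le2$ and $\sum_{y\sim x}u(y)\le\kappa$;
- (b) each edge belongs to $F$ with probability at most $\kappa sD^{\ell-2}/n$.

Then some outcome of $F$ is contained in an $s$-factor of $G$.

In this section, $G$ is a $(D;h)$-cage, $n=n(D;h)$, and $D=d+s$ with $s$ even and $2\le s\le d$. By (C1) and (C3), $G$ has the order and connectivity required by Lemma 2. Since $L\le2h^2\ln d$,
$$\kappa\ge50\ \text{ if } d\ge Ch^2\ln d,\qquad \kappa\ge 50D/s\ \text{ if } s\ge Ch^2\ln d.\tag{2}$$
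Taking $F=\emptyset$ recovers the familiar inequality $n(d;h)\le n(d+s;h)$ in this range.

**Separating two edges.** Let $h\ge4$, and choose edges $e_1,e_2$ of $G$ independently and uniformly. At most $D^{j+1}$ edges lie within distance $j$ of a node $x$, so
$$\Pr[\operatorname{dist}(x,e_i)\le j]\le 2D^j/n.\tag{3}$$

Let $B_i$ be the set of nodes within distance $k-1$ of $e_i$. It is spanned by two disjoint trees of depth $k-1$, rooted at the ends of $e_i$. Nodes of depth at most $k-2$ are *inner*. An inner node has $D-1$ children, and its remaining neighbor is its parent or the other root. If $h$ is odd, there are no cycles of length at most $2k$, and so:

> $(*)$ Each of the four trees is an induced subgraph, and a node outside a tree has at most one neighbor in it.

Working up from the leaves, call a node of $B_i$ *bad* if it lies in $B_{3-i}$ or has more than $s$ bad children. Let $\mathcal E$ be the event that none of the four roots is bad.

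When $\mathcal E$ occurs, prune the trees from the top by any fixed rule of the following kind. The roots are *kept*. Each kept inner node *discards* exactly $s$ children, including all its bad children, and keeps the others. Descendants of discarded nodes are neither kept nor discarded in that tree. Note that a kept node lies in only one of $B_1,B_2$.

Let $F$ consist of the edges from kept nodes to their discarded children. If $h$ is odd, also put in $F$ every edge joining a kept node of $B_1$ to a kept node of $B_2$. This set has three properties.

**(P1)** *Kept inner nodes are full, and all other nodes have $F$-degree at most two.* All neighbors of a kept inner node of $B_i$ lie in $B_i$, so none is kept in $B_{3-i}$. Its only edges in $F$ therefore lead to its $s$ discarded children. A kept leaf has no edge in $F$ if $h$ is even, and at most two by $(*)$ if $h$ is odd. Any other node is discarded at most once in each $B_i$.

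**(P2)** *A given edge leads from a kept node to a discarded child with probability at most $8D^{k-2}/n$.* One of its two ends must be inner in $B_1$ or $B_2$, so this follows from (3).

**(P3)** *If an $s$-factor $\Phi$ contains $F$, then Lemma 1(ii) applies to $G-\Phi$.* The roots are full and $e_1,e_2\notin F$, so $e_1,e_2\notin\Phi$. In $G-F$, the nodes within distance $k-1$ of $e_i$ are exactly the kept nodes of $B_i$. These two sets are disjoint, so the distance between $e_1$ and $e_2$ is at least $2k-1$. For odd $h$ no edge joins the sets, and the distance is at least $2k$. In both cases it is at least $h-1$.

### A. Odd values of $g/2$

**Theorem 1.** Let $h=g/2\ge5$ be odd, and let $d\ge Ch^2\ln d$.

(i) For every even $b$ with $0\le b\le d$, we have $\mathcal T^b_{NETS}(d;g)\le n(d+2;h)$. In particular,
$$n(d;h)\ \le\ \mathcal T^0_{NETS}(d;g)\ \le\ n(d+2;h).$$

(ii) If $d$ and $b$ are odd, $1\le b\le d$, and $s$ is even with $Ch^2\ln d\le s\le d$, then $\mathcal T^b_{NETS}(d;g)\le n(d+s;h)-1$.

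*Proof.* Here $\ell=k$, and $n\ge(D-1)^k\ge D^k/2$.

(i) Use the construction above with $s=2$. By $(*)$, a node outside $B_{3-i}$ has at most two neighbors in $B_{3-i}$. Induction from the leaves then shows that the bad nodes are exactly those of $B_1\cap B_2$. By (3), $\mathcal E$ fails with probability at most $8D^{k-1}/n\le16/D\le1/2$. We check Lemma 2 for $F$ conditioned on $\mathcal E$.

Let $x$ be a node that is not full. Then $x$ is not a kept inner node, and $\deg_F(x)\le2$. Every node with $u>0$ is kept or discarded in one of the four trees. For each tree $R$, at most one neighbor of $x$ is kept or discarded in $R$. If $x\notin R$, this is $(*)$. If $x\in R$, only its parent can qualify, because $R$ is induced and $x$ is not a kept inner node. Thus $\sum_{y\sim x}u(y)\le4$, and (a) holds.

By independence and (3), a given edge joins $B_1$ to $B_2$ with probability at most
$$2(2D^{k-1}/n)^2\le16D^{k-2}/n.$$
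After adding (P2) and conditioning, each edge lies in $F$ with probability at most $48D^{k-2}/n$. So (b) holds by (2). Lemma 2, (P3) and Lemma 1 now give the result.

(ii) Choose a node $v$ uniformly. Uniformly at random, set aside $s$ of its neighbors and divide the other $d$ into *groups*: one triple and $(d-3)/2$ pairs.

A node at distance $k$ from $v$ has a unique shortest path to $v$. Call the neighbor of $v$ on this path its *ancestor*. Since $h=2k+1$, adjacent nodes at distance $k$ from $v$ have different ancestors. Also, each node at distance $k$ has at most one neighbor at distance $k$ with a given ancestor.

Let $F$ contain the $s$ edges from $v$ to the neighbors set aside, and all edges between nodes at distance $k$ whose ancestors share a group. Then $v$ is full, and every other node has $F$-degree at most two. Hence $\sum_{y\sim x}u(y)\le1+2D/s\le\kappa$ for all $x$. Two given neighbors of $v$ share a group with probability at most $2/(D-1)$. Therefore
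$$\Pr[e\in F]\le\frac2n\cdot\frac sD+\frac{D^k}{n}\cdot\frac2{D-1}\le\frac{4D^{k-1}}n\le\frac{\kappa sD^{k-2}}n .$$
By Lemma 2, some outcome of $F$ lies in an $s$-factor $\Phi$.

In the $d$-regular graph $H=G-\Phi$, the neighbors of $v$ are exactly the grouped nodes. Subdivide every edge of $H-v$ by a check node, and join each group to one new check node. All $n-1$ variable nodes have degree $d$, and the only odd check node has degree three.

A path in $H-v$ between distinct neighbors of $v$ has length at least $h-2$. If they share a group, its length is at least $h-1$, since the middle edge of a path of length $h-2$ would lie in $F$. A cycle through exactly one new check node thus has length at least $2(h-1)+2=g$. A cycle through two or more has length at least $2(2h-2)\ge g$. All other cycles are subdivided cycles of $H$. This proves the case $b=1$, and larger $b$ follows by splitting check nodes of degree two. ∎

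**Corollary 1.** Fix an odd $h\ge5$, an integer $b\ge0$ and $\gamma>0$. If $b$ is even, then
$$\mathcal T^b_{NETS}(d;g)\le(1+\gamma)\,n(d;h)$$
for all but $O(\ln N)$ degrees $d\le N$. If $b$ is odd, the same inequality holds for all but $O(\ln^2N)$ odd degrees $d\le N$.

*Proof.* For even $b$, take $s=2$. For odd $b$, let $s$ be the least even integer that is at least $Ch^2\ln N$. Theorem 1 bounds $\mathcal T^b_{NETS}(d;g)$ by $n(d+s;h)$ for all relevant $d$ between some $d_0=O(s)$ and $N$. By telescoping and (C1),
$$\sum_{d=d_0}^{N}\ln\frac{n(d+s;h)}{n(d;h)}\le sh\ln(N+s).$$
The terms are non-negative, so only $O(s\ln N)$ of them exceed $\ln(1+\gamma)$. ∎

For $b=0$, Lemma 1(i) shows that the leading constant $1$ is optimal.

### B. Even values of $g/2$

For even $h$, a node outside $B_i$ can have many neighbors in $B_i$. The construction then needs a larger $s$ and a cage well above the Moore bound.

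**Theorem 2.** Let $h=2k\ge4$, and let $s$ be even with $Ch^2\ln d\le s\le d$. For every even $b$ with $0\le b\le d$,
$$\mathcal T^b_{NETS}(d;g)\le\max\left\{n(d+s;h),\ 64\left(\frac{(d+s)^2}{s}\right)^{k-1}\right\}.$$

*Proof.* If $n<32(D^2/s)^{k-1}$, apply Lemma 1(ii) to two disjoint $(d;h)$-cages, which together have at most $2n$ nodes.

Otherwise, use the construction that separates two edges. Fix $e_i$. By (3), each node of $B_i$ lies in $B_{3-i}$ with probability at most $\pi=2D^{k-1}/n$. Let $\beta_j$ be the largest probability that a given node of depth $j$ is bad. Then $\beta_{k-1}\le\pi$, and Markov's inequality gives $\beta_j\le\pi+(D/s)\beta_{j+1}$. As $D/s\ge2$, we get $\beta_0\le2\pi(D/s)^{k-1}$. So $\mathcal E$ fails with probability at most $16(D^2/s)^{k-1}/n\le1/2$.

Condition on $\mathcal E$. Since $s>2$, the full nodes are exactly the kept inner nodes. Any other node $x$ has at most two full neighbors, namely its parents in $B_1$ and $B_2$. By (P1) and (2),
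$$\sum_{y\sim x}u(y)\le2+2D/s\le\kappa.$$
By (P2), (2) and $\ell=k-1$, each edge lies in $F$ with probability at most $16D^{k-2}/n\le\kappa sD^{\ell-2}/n$. Lemma 2 and (P3) complete the proof. ∎

Write $\rho(d)=\mathcal T^0_{NETS}(d;g)/n(d;h)\ge1$. A set of degrees has *logarithmic density zero* if the sum of $1/d$ over its elements up to $N$ is $o(\ln N)$.

**Corollary 2.** Fix $h=2k\ge4$, and suppose that $n(d;h)/d^{k-1}\to\infty$. Then, for each $\gamma>0$, the degrees with $\rho(d)\ge1+\gamma$ have logarithmic density zero.

*Proof.* Fix $0<\eta<1$ and take $s=2\lfloor\eta d/2\rfloor$. For all $d$ beyond some $d_0\ge1/\eta$, Theorem 2 applies and its maximum is $n(d+s;h)$. Put $a_j=\ln\big(n(j+2;h)/n(j;h)\big)$, which is non-negative for $j\ge d_0$. Then
$$\ln\rho(d)\le\sum_{d\le j\le(1+\eta)d}a_j.$$
For a given $j$, the reciprocals of the degrees $d\ge d_0$ in $[j/(1+\eta),j]$ sum to at most $\ln(1+\eta)+1/d_0\le2\eta$. Hence
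$$\sum_{d=d_0}^N\frac{\ln\rho(d)}d\le2\eta\sum_{j=d_0}^{2N}a_j\le4\eta h\ln(2N+2).$$
Divide by $\ln N$, let $N\to\infty$, and then let $\eta\to0$. ∎

**Remark 1.** The hypothesis of Corollary 2 cannot be dropped. For $h\in\{4,6,8,12\}$, complete bipartite graphs and regular subgraphs of generalized polygons give $n(d;h)=(2+o(1))d^{k-1}$, so $\rho(d)\to2$ by (1). For any other even $h$, a constant-factor gap on a set of positive upper logarithmic density would imply $n(d;h)=O(d^{k-1})$ for infinitely many $d$. That statement is a form of Erdős's girth conjecture and, to our knowledge, is open for every such $h$.

### C. Exact values of $\mathcal T^0_{NETS}(d;g)$

The following fact is proved in the appendix.

**Fact 1.**
(i) For $d\ge4$, $\mathcal T^0_{NETS}(d;6)=d+3=n(d+2;3)$.
(ii) $\mathcal T^0_{NETS}(5;10)=36$ and $\mathcal T^0_{NETS}(6;10)=49$.

Part (i) is a simple observation. It shows that at $g=6$ the degree increase of two is both sufficient and necessary. Table I lists four of the six cases that the bounds tabulated in [1] for $b=0$ left undetermined.

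**Table I.** Fact 1 compared with the earlier bounds on $\mathcal T^0_{NETS}(d;g)$

| $(d,g)$ | $(5,6)$ | $(6,6)$ | $(5,10)$ | $(6,10)$ |
|---|---|---|---|---|
| Lower bound (1) | 8 | 9 | 36 | 49 |
| Upper bound tabulated in [1] | 12 | 11 | 60 | 61 |
| Exact value | 8 | 9 | 36 | 49 |

## IV. Conclusion

For every fixed girth $g\equiv2\pmod4$ and almost all variable degrees, the lightest non-elementary and elementary codewords have asymptotically equal weights. In this regime the bound $2n(d;g/2)$ of [1] can be halved, and no further. Degree and girth alone therefore give no constant-factor reason to neglect non-elementary codewords there.

We have not shown that the exceptional set in Corollary 1 is finite, or that the degree increase of two is necessary for $g\ge10$. For $b>0$, we have proved only upper bounds.

## V. Appendix

Here $\|\cdot\|$ is the $\ell_1$ norm. Orient the edges of $G$ arbitrarily. For a real function $\psi$ on the nodes, define $\nabla^\pm\psi(xy)=\psi(x)\pm\psi(y)$. The symbol $\nabla$ stands for either operator, and $\|\nabla\psi\|_H$ is the sum of $|\nabla\psi(e)|$ over the edges of a subgraph $H$.

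**Lemma 3.** Let $G$ be $D$-regular with girth at least $h$ and $n\le D^h$ nodes, where $D\ge4h$. There are edge weights $\lambda_e\ge0$ with $\sum_e\lambda_e\le160Ln/D^\ell$ and the following property. For each choice of $\nabla$ and each $\psi$, there is a function $\psi^*$ with
$$\|\psi-\psi^*\|\le\frac{4L}D\|\nabla\psi\|,\qquad|\nabla\psi^*(e)|\le\lambda_e\|\nabla\psi\|\quad\text{for all }e.$$

*Proof.* Let $A$ be the adjacency matrix. Let $W$ be spanned by its eigenvectors with eigenvalues $|\theta|\ge(1-1/h)D$. We first bound $\dim W$.

Non-backtracking walks of length $j$ are counted by $p_j(A)$, where $p_0=1$, $p_1=x$ and $p_{j+1}=xp_j-c_jp_{j-1}$, with $c_1=D$ and $c_j=D-1$ for $j\ge2$. Since $2\ell<h$, the matrix $p_\ell(A)$ has entries in $\{0,1\}$. Thus $\operatorname{tr}p_\ell(A)^2\le nD^\ell$.

An eigenvalue belonging to $W$ satisfies $|\theta|-2\ge(1-\frac3{2h})D\ge D/2$. The recurrence gives $|p_{j+1}(\theta)|\ge(|\theta|-2)|p_j(\theta)|$ by induction. Hence $|p_\ell(\theta)|\ge(1-\frac{3\ell}{2h})D^\ell\ge D^\ell/4$, and
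$$\dim W\le16n/D^\ell.$$

For $\nabla=\nabla^\pm$, put $Q=\mp A/D$ and $z=(I-Q)\psi$. Then $\|z\|\le(2/D)\|\nabla\psi\|$, and $Q$ does not increase $\ell_1$ norms. Let $\Pi$ be the orthogonal projection onto $W$, let $J=\lceil h\ln(hn)\rceil$, and set $\psi^*=\Pi Q^J\psi$. We have
$$\psi-\psi^*=\sum_{j=0}^{J-1}Q^jz+(I-\Pi)Q^J\psi .$$
On $W^\perp$, the operator $Q^J(I-Q)^{-1}$ has Euclidean norm at most $he^{-J/h}\le1/n$. It maps $(I-\Pi)z$ to the last term, whose $\ell_1$ norm is therefore at most $\|z\|$. Since $J+1\le h(h+1)\ln D+2\le2L$, the first inequality follows. It also gives
$$\|\nabla\psi^*\|\le\|\nabla\psi\|+D\|\psi-\psi^*\|\le5L\|\nabla\psi\|.$$

Take Auerbach bases of $\nabla^+W$ and $\nabla^-W$ in the $\ell_1$ norm, and put $\lambda_e=5L\sum_y|y(e)|$, where $y$ runs over both bases. Expanding $\nabla\psi^*$ in the appropriate basis gives the second inequality. Finally, $\sum_e\lambda_e\le10L\dim W$. ∎

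**Proof of Lemma 2.** Since $\kappa\ge2$, we have $D\ge4h$, and Lemma 3 applies. By (b), $\mathbb E\,u(x)\le\kappa D^{\ell-1}/n$. Taking expectations, we can fix an outcome with
$$\frac Ds\sum_{e\in F}\lambda_e+\sum_{xy\in E(G)}\lambda_{xy}\big(u(x)+u(y)\big)\le160\varepsilon+320\varepsilon=480\varepsilon.\tag{4}$$

Let $X_0$ be the set of full nodes, let $X_1=\{x:u(x)\ge1/4\}$, and put $G_i=G-F-X_i$. Then $G_1\subseteq G_0$. By (a), a node that is not full has at most $4\kappa$ neighbors in $X_1$. It suffices to find an $f$-factor of $G_0$, where $f=s-\deg_F$.

*Step 1: comparing $G_i$ with $G$.* We claim that, for either $\nabla$, every function $\phi$ on $V(G_i)$ has an extension $\psi$ to $V(G)$ with
$$\|\nabla\phi\|_{G_i}\ge0.98\,\|\nabla\psi\|.\tag{5}$$
Choose an extension that minimizes $\|\nabla\psi\|$. Let $\psi'$ be the extension that equals $\psi^*$ on $X_i$. By (4), the edges outside $G_i$ have total $\lambda$-weight at most $1920\varepsilon$. Each node of $G_i$ lies on at most $2+4\kappa\le5\kappa$ of these edges. Therefore
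$$\|\nabla\psi\|\le\|\nabla\psi'\|\le\|\nabla\phi\|_{G_i}+\sum_{e\notin E(G_i)}|\nabla\psi^*(e)|+5\kappa\|\psi-\psi^*\|\le\|\nabla\phi\|_{G_i}+1940\varepsilon\|\nabla\psi\|,$$
which proves (5).

Apply (5) with $\nabla^-$ to the indicator of a nonempty proper subset of $V(G_1)$. For $0<t<1$, the set $\{\psi>t\}$ is a nonempty proper subset of $V(G)$, so at least $D$ edges leave it. Integrating over $t$ gives $\|\nabla^-\psi\|\ge D$. Thus
$$\text{every edge cut of }G_1\text{ has at least }0.98D\text{ edges.}\tag{6}$$

*Step 2: an approximate fractional factor.* Put $w(e)=0$ for $e\in F$, and otherwise
$$w(xy)=\frac sD\big(1-u(x)\big)\big(1-u(y)\big).$$
This vanishes outside $G_0$. Nodes that are not full have $u\le1/2$, so $s/(4D)\le w\le1/2$ on $G_0$. On $G_1$ we have $w\ge2/D$: if $s=2$, then $u=0$ there, and if $s\ge4$, then $w\ge9s/(16D)$.

Let $\xi(x)=f(x)-\sum_{e\ni x}w(e)$. This is zero at full nodes. At the other nodes,
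$$0\le\xi(x)=\frac{f(x)}D\Big(\deg_F(x)+\sum_{y:\,xy\in E(G)\setminus F}u(y)\Big)\le\frac{2\kappa f(x)}D.\tag{7}$$
At every node we also have $\xi(x)=\sum_{e\ni x}c(e)$, where $c=s/D-\mathbf 1_F-w$. These coefficients satisfy
$$|c(xy)|\le\mathbf 1_F(xy)+\frac sD\big(u(x)+u(y)\big).$$

Given $\phi$ on $V(G_0)$, take its extension $\psi$ from (5) for $\nabla^+$. Then
$$\langle\xi,\phi\rangle=\langle\xi,\psi-\psi^*\rangle+\sum_ec(e)\nabla^+\psi^*(e).$$
Bound the first term by (7) and the second by (4), using Lemma 3 for both. With (5) and $w\ge s/(4D)$, this yields
$$|\langle\xi,\phi\rangle|\le(8+480)\,\varepsilon\,\frac sD\|\nabla^+\psi\|\le0.02\sum_{e\in E(G_0)}w(e)|\nabla^+\phi(e)|.\tag{8}$$

*Step 3: Tutte's condition.* Suppose that $G_0$ has no $f$-factor. Since $f(V(G_0))=sn-2|F|$ is even, some pair satisfies $\delta(S,T)\le-2$. Choose such a pair with $|S|$ largest, and write $q=q(S,T)$ and $\phi=\mathbf 1_S-\mathbf 1_T$. For $e\in E(G_0)$, put
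$$\sigma(e)=\max\{\nabla^+\phi(e),0\}-w(e)\nabla^+\phi(e),\qquad\Sigma=\sum_e\sigma(e).$$
As $w\le1/2$, we have $\sigma(e)\ge w(e)|\nabla^+\phi(e)|$. The maxima sum to $\sum_{x\in S}\deg_{G_0-T}(x)$. Hence, by (8),
$$\delta(S,T)=\Sigma-\langle\xi,\phi\rangle-q\ge0.98\,\Sigma-q.\tag{9}$$

Assign to each odd component $K$ the sum of $\sigma$ over the edges of $G_0$ leaving it. These edges end in $S\cup T$, so none is counted twice, and each has $\sigma(e)\ge w(e)$. If $V(G_1)$ is nonempty, at most one component contains all of it, and we ignore that component. Every other odd component receives at least $1.96$, as the following cases show.

1. Suppose $K$ meets $V(G_1)$. By (6), at least $0.98D$ edges of weight at least $2/D$ leave $K$.
2. Suppose $K\subseteq X_1$ and $f(K)\ge2$. A node $x\in K$ has at most $4\kappa$ neighbors in $K$, and each edge at $x$ has weight at most $f(x)/D$. By (7), the edges leaving $K$ have total weight at least $(1-6\kappa/D)f(K)\ge1.96$.
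3. Otherwise $K=\{x\}$ and $f(x)=1$. As $K$ is odd, $x$ has an even number of neighbors in $S$ within $G_0$. This number is not zero, since otherwise moving $x$ into $S$ would leave $\delta$ unchanged. So at least two edges join $x$ to $S$, and each has $\sigma=1-w\ge1-1/D\ge0.98$.

Thus $\Sigma\ge1.96\max\{q-1,0\}$. Now (9) gives $\delta(S,T)\ge-1$, a contradiction. ∎

**Proof of Fact 1.** The lower bounds are (1). For the upper bounds, it suffices to find a graph of girth at least $h$ in which four nodes have degree $d-1$ and pairwise distance at least $h-1$, while all other nodes have degree $d$. We then subdivide its edges and join the four nodes to a new check node.

(i) Join four pairwise non-adjacent nodes to all nodes of the complement of a $(d-1)$-cycle.

(ii) Let $m=d-1\in\{4,5\}$, and choose five parallel classes in the affine plane of order $m$. Take as nodes the $m^2$ points, the $4m$ lines of the first four classes, and these four classes themselves. This gives $(d+1)^2$ nodes. Join each of these lines to its points and to its class. So far the graph has girth at least six.

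On the points of each line of the fifth class, add a perfect matching if $m=4$, and a $5$-cycle if $m=5$. Points and lines now have degree $d$. The four classes have degree $d-1$ and pairwise distance four.

Suppose that a cycle has length at most four. It uses an added edge, so it contains two points. It then cannot contain a class, which would bring two lines with it, and it contains at most one line. It cannot consist of points alone, by the choice of the added edges. So it contains exactly one line, whose two neighbors on the cycle are joined by a path of added edges. These two points also lie on a line of the fifth class, which is impossible. ∎
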